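# A Strict Hierarchy and a Logarithmic Limit for K-step Vector Approximate Survey Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-step Vector Approximate Survey Propagation (KVASP) adds $K$ steps of replica symmetry breaking (RSB) to Vector Approximate Message Passing (VAMP) in order to cope with model mismatch. We determine how much one more step can gain and how many steps can be useful. Our results concern the state evolution (SE) of the undersampled linear model with a Haar row-orthogonal matrix and a mismatched prior.

First, the hierarchy is strict at every order. Given $K$, a true prior of zero mean and unit variance, a tolerance and a finite number of iterations, we construct a postulated prior with two properties at sufficiently high signal-to-noise ratio (SNR). Suitably initialized, KVASP follows the mean squared error (MSE) of Bayes-optimal VAMP within the tolerance. With $K-1$ steps, no choice of temperature, Parisi parameters or variances beats linear estimation by more than the tolerance.

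Second, suppose that the postulated density is within a bounded factor of the standard Gaussian. Then a fixed number of iterations of any non-degenerate run can be approximated, with freely chosen variances, using $O(\log\mathrm{SNR})$ steps. If the Parisi parameters are monotone, $O(\log\log\mathrm{SNR})$ steps suffice. We construct runs of KVASP showing that both orders are optimal.

## I. Introduction

We consider the recovery of a signal $\boldsymbol x_0\in\mathbb R^N$, with i.i.d. entries of law $p$, from $M$ observations

$$\boldsymbol y=\boldsymbol H\boldsymbol x_0+\boldsymbol w,\qquad \boldsymbol w\sim\mathsf N[\boldsymbol 0,v\boldsymbol I_M].\tag{1}$$

The ratio $\alpha=M/N<1$ is fixed as $N\to\infty$, and we call $1/v$ the SNR. The estimator knows the likelihood, but it replaces $p$ by a postulated prior $q$ and works at an inverse temperature $\beta\in(0,\infty]$.

When $q=p$ and $\beta=1$, the standard tools are approximate message passing (AMP) [3] and its orthogonal and vector forms [4], [5]. A scalar SE gives their MSE exactly in the large system limit [5], [6]. Among the separable denoisers that VAMP can use, the true posterior mean is optimal [4]. Takahashi and Kabashima [7] related mismatched VAMP to the replica symmetric free energy.

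Survey propagation algorithms try to recover part of the loss caused by mismatch. Antenucci *et al.* [8] introduced a one-step RSB algorithm for low-rank estimation and found that it can reach a lower error than mismatched AMP. Saglietti, Lu and Lucibello [9] extended it to generalized linear models and reported reaching the Bayes-optimal algorithmic threshold in phase retrieval. Chen, Zhang and Zhu developed a vector version, VASP [2], and then its $K$-step extension, KVASP [1]. They asked what order of RSB is adequate, and they simulated $K=1$ and $K=2$.

To our knowledge, no earlier result shows that a second step can lower the estimation error below that of every one-step algorithm, or bounds the number of useful steps. High orders of RSB are known to occur in equilibrium: infinitely many steps in the zero-temperature Sherrington–Kirkpatrick model [10], and every finite order in mixed $p$-spin models [11]. Those results concern free energies, and they give no lower bound on the error of a tuned algorithm of lower order.

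In this paper, we answer the algorithmic form of the question for the SE of (1), under Assumption 1 below.

- For every $K$, a suitable postulated prior and high enough SNR, the $K$-th step accounts for essentially the whole gap between linear estimation and Bayes-optimal VAMP (Theorem 1).
- For postulated densities within a bounded factor of the Gaussian, and non-degenerate runs of fixed length, the largest useful order is $\Theta(\log\mathrm{SNR})$. For monotone Parisi parameters it is $\Theta(\log\log\mathrm{SNR})$ (Theorems 2 and 3).

Our postulated priors are designed for the purpose and oscillate on many length scales. The association of RSB steps with length scales is due to Fyodorov and Bouchaud [12], who studied a particle in a random potential. Averaging over periodic scales one at a time is the method of reiterated homogenization [13], [14]. The upper bounds use the control formula of [15], [16]. The new ingredients are periodic layers that test the value of a Parisi parameter, layers that hold the variances of KVASP at prescribed scales, and a comparison between surveys of different orders.

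Throughout, $Z$ is a standard Gaussian variable independent of $X_0\sim p$, and $\mathsf N[x\,|\,m,c]$ is the Gaussian density with mean $m$ and variance $c$. We write $\operatorname{osc}f=\sup f-\inf f$, and $\operatorname{Lip}f$ for the Lipschitz constant. Second derivatives of semiconvex functions are understood as measures. We set $\theta\triangleq(1-\alpha)/\alpha$.

## II. Survey Schemes and Their State Evolution

**Assumption 1.** The ratio $\alpha$ lies in $(0,1)$, and $\boldsymbol H$ consists of $M$ rows of a Haar orthogonal matrix. The true prior $p$ has mean $0$ and variance $1$. The postulated prior is
$$q(x)\propto\exp\big(\phi(x)-x^2/2\big)$$
with $\phi$ bounded and Lipschitz.

We write $q\in\mathcal Q_A$ if $|\phi|\le A$. This places no bound on $\operatorname{Lip}\phi$.

### A. Definition of the K-step Denoiser

For $L\in(0,\infty)$ and $\Delta>0$, define

$$\mathcal P_{L,\Delta}f(m)\triangleq\frac1L\log\mathbb E\,e^{Lf(m+\sqrt{\Delta/L}\,Z)},\qquad \mathcal P_{\infty,\Delta}f(m)\triangleq\sup_x\Big[f(x)-\frac{(x-m)^2}{2\Delta}\Big].\tag{2}$$

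For $\Delta=0$ both are the identity. A *$K$-step survey* consists of exponents $L_0,\dots,L_K\in(0,\infty]$ and variances $0<c_0\le\dots\le c_K$. Here $L_0=\beta$, and $L_1,\dots,L_K$ are the Parisi parameters. Starting from $g_{-1}=\log q$ and $c_{-1}=0$, put

$$g_k\triangleq\mathcal P_{L_k,\,c_k-c_{k-1}}g_{k-1},\qquad \eta_k(m)\triangleq m+c_kg_k'(m).\tag{3}$$

Up to an additive constant, $L_kg_k$ is the free entropy $g_{\mathsf x,k}$ of [1, Tab. I]. The denoiser is $\eta\triangleq\eta_K$. The nested averages of [1] are expectations along the Markov chain $m_K,\dots,m_0$ with transition densities

$$\Pr(m_{k-1}\mid m_k)\propto e^{L_kg_{k-1}(m_{k-1})}\,\mathsf N\big[m_{k-1}\,\big|\,m_k,(c_k-c_{k-1})/L_k\big].\tag{4}$$

### B. Propagation and State Evolution

A *survey scheme of order $K$* uses, at each iteration $t$, an arbitrary survey with at most $K$ steps. Let $\eta^t$ be its denoiser. Starting from $\boldsymbol\mu^1=\boldsymbol 0$, the scheme computes

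$$\boldsymbol r^t=\boldsymbol\mu^t+\frac1\alpha\boldsymbol H^{\mathsf T}(\boldsymbol y-\boldsymbol H\boldsymbol\mu^t),\qquad \hat{\boldsymbol x}^t=\eta^t(\boldsymbol r^t),\qquad \boldsymbol\mu^{t+1}=\frac{\hat{\boldsymbol x}^t-d_t\boldsymbol r^t}{1-d_t}.\tag{5}$$

Its SE starts from $e_1=1$ and reads

$$\begin{aligned}&\tau_t^2=\theta e_t+v/\alpha,\qquad R_t=X_0+\tau_tZ,\qquad d_t=\mathbb E[Z\eta^t(R_t)]/\tau_t,\\ &\mathsf{MSE}_t=\mathbb E\big(\eta^t(R_t)-X_0\big)^2,\qquad e_{t+1}=\mathbb E\Big(\frac{\eta^t(R_t)-d_tR_t}{1-d_t}-X_0\Big)^2.\end{aligned}\tag{6}$$

*KVASP* is the scheme that keeps its exponents fixed, with $L_1,\dots,L_K$ finite, and updates its variances by

$$\hat c_k=c_k^t\,\mathbb E\,\eta_k'(m_k),\qquad c_k^{t+1}=\theta\Big(\frac1{\hat c_k}-\frac1{c_k^t}\Big)^{-1}+\frac v\alpha,\qquad 0\le k\le K.\tag{7}$$

The chain (4) is started from $m_K=R_t$, so $\hat c_K=c_K^td_t$. Equations (6)–(7) are [1, Algo. 3] for a Gaussian likelihood and eigenvalues in $\{0,1\}$. In particular, $\hat c_k=\hat c_{k-1}+L_k\hat v_k$, where $\hat v_k$ is the mean conditional variance of $\eta_{k-1}(m_{k-1})$ given $m_k$. This indexing is that of the survey covariance and Tab. I of [1]. The second-moment lines of Algo. 3 list $\hat v_1,\dots,\hat v_K$ in the opposite order.

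All our statements concern the recursion (6). For Lipschitz denoisers it gives the limiting MSE of (5) [5], [6]. As in the SE of [1], each variance is a scalar, and we do not analyze the variant with one variance per coordinate.

We use two benchmarks. The linear minimum MSE is $1-\alpha/(1+v)$, which tends to $1-\alpha$ as $v\to0$. Bayes-optimal VAMP uses $\eta^t(r)=\mathbb E[X_0\mid R_t=r]$ in (6), and we denote its error by $\mathsf{MSE}^{\mathsf B}_t$. For this denoiser,
$$d_t=\mathsf{MSE}_t^{\mathsf B}/\tau_t^2\in(0,1),\qquad e_{t+1}=\tau_t^2d_t/(1-d_t).$$

## III. The Number of Steps

Assumption 1 is in force from now on. We fix $p$, $\alpha$, a tolerance $\varepsilon>0$ and a number of iterations $T$. All constants may depend on these four quantities.

### A. Every Step Can Be Necessary

**Theorem 1.** *Let $K\ge1$, $L_0\in(0,\infty]$ and $L_1,\dots,L_K\in(0,\infty)$, with $L_{k-1}\ne L_k$ for all $k$. There are a postulated prior $q$ and $v_0>0$ such that the following holds for $0\le v\le v_0$. KVASP with these exponents and suitable initial variances satisfies*

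$$|\mathsf{MSE}_t-\mathsf{MSE}^{\mathsf B}_t|\le\varepsilon\qquad\text{for all }t\le T.\tag{8}$$

*Every survey scheme of order $K-1$ with the same $q$ satisfies*

$$\mathsf{MSE}_t\ge1-\alpha-\varepsilon\qquad\text{for all }t\ge1.\tag{9}$$

*Proof:* See Section IV-C. ∎

The competing scheme in (9) may change its temperature, its Parisi parameters and all its variances at every iteration. It may choose them with full knowledge of $p$.

### B. Logarithmically Many Steps Suffice

Call a scheme *$C_0$-regular* if, for every $t\le T$, we have $c_0^t\ge v$ and the numbers $c_K^t$, $\tau_t^2$ and $1-d_t$ lie in $[1/C_0,C_0]$. This is the non-degeneracy condition mentioned above. The update (7) gives $c_0^{t+1}\ge v$ whenever $0<\hat c_0<c_0^t$.

**Theorem 2.** *For all $A$ and $C_0$ there is a constant $C$ with the following property. Let $0<v\le1/16$ and $q\in\mathcal Q_A$. For every $C_0$-regular scheme, of any order, there is a survey scheme with the same $q$ and of order at most $C\log(1/v)$ whose MSE differs by at most $\varepsilon$ at each $t\le T$. If $L_1,\dots,L_K$ is monotone in each survey of the original scheme, order $C\log\log(1/v)$ suffices.*

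*Proof:* See Appendix E. ∎

**Theorem 3.** *There are positive constants $A,C_0,C,v_0$ such that both statements below hold for every $0<v\le v_0$.*

1. *For some $q\in\mathcal Q_A$, a $C_0$-regular run of KVASP with $\beta=\infty$ satisfies (8), while every survey scheme of order at most $C^{-1}\log(1/v)$ satisfies (9).*
2. *For some $q\in\mathcal Q_A$, such a run with $L_1>\dots>L_K$ satisfies (8), while every survey scheme of order at most $C^{-1}\log\log(1/v)$ satisfies (9).*

*Proof:* See Section IV-C. ∎

If $p$ is not Gaussian, then $\mathsf{MSE}_1^{\mathsf B}<1-\alpha$ at $v=0$. For small $\varepsilon$, Theorem 3 therefore shows that neither order in Theorem 2 can be improved.

The derivation in [1] takes $L_k/L_{k-1}$ to be an integer for $k\ge2$, although (7) does not need this. Theorem 1 covers such parameters when they are distinct, and the $\log\log$ upper bound always applies to them. Theorem 3 uses non-monotone parameters in its first part and Parisi's decreasing order in its second.

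## IV. Construction of the Postulated Prior

Let $\phi$ be a sum of periodic layers with widely separated periods. As the variance accumulates in (3), the layers are averaged out one after another. A layer $f$ of period one that is averaged with exponent $l$ leaves behind the constant

$$\mathcal M_l(f)\triangleq\frac1l\log\int_0^1e^{lf},\qquad \mathcal M_\infty(f)\triangleq\max f.$$

We use one family of layers near the likely values of the signal and another family elsewhere. With the intended exponents, the accumulated constants form tall peaks at those values. With too few steps, they form narrow holes, which the denoiser barely detects.

### A. Test Layers and Barriers

**Lemma 1.** *For each $\rho\in(0,\infty]$ there are Lipschitz functions $f^0,f^1$ of period one such that $\mathsf{gap}_\rho(l)\triangleq\mathcal M_l(f^0)-\mathcal M_l(f^1)$ extends continuously to $[0,\infty]$, is nonnegative, and vanishes exactly at $l=\rho$.*

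*Proof:* Let $P_1(z)=(1+z+z^2)/3$. Put $P_0=P_1+\epsilon(z-1)(z-e^\rho)^2$ if $\rho<\infty$, and $P_0=P_1+\epsilon(z-1)$ if $\rho=\infty$. For small $\epsilon>0$, both are probability generating functions with positive coefficients.

Add an independent uniform variable on $[0,1]$ to each of the corresponding random variables. Each resulting law has a density bounded below on an interval, so its quantile function is Lipschitz. Composing these quantile functions with $2\operatorname{dist}(\cdot,\mathbb Z)$ gives $f^0$ and $f^1$. Then
$$\mathsf{gap}_\rho(l)=l^{-1}\log\big[P_0(e^l)/P_1(e^l)\big].$$
The limit at $0$ is $P_0'(1)-P_1'(1)>0$, and the limit at $\infty$ is $\deg P_0-\deg P_1$. ∎

We call $(f^0,f^1)$ a *test* for $\rho$. For a finite set $\mathcal R\subset(0,\infty]\setminus\{1\}$, compactness gives $\kappa>0$ such that

$$\mathsf{gap}_\rho(l)+\mathsf{gap}_1(l)\ge\kappa\qquad(\rho\in\mathcal R,\ l\in[0,\infty]).\tag{10}$$

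KVASP chooses its own variances, so we must also make it change exponent at the right scales. For this we use the *barrier*

$$B_{\rho,\sigma}(y)\triangleq\frac1\rho\log\sum_{i\in\mathbb Z}e^{-\rho(y-i)^2/(2\sigma)},\qquad B_{\infty,\sigma}(y)\triangleq-\frac{\operatorname{dist}(y,\mathbb Z)^2}{2\sigma}.$$

A direct calculation gives

$$\mathcal P_{\rho,z}B_{\rho,\sigma}=B_{\rho,\sigma+z}+\text{const}.\tag{11}$$

With $B=B_{\rho,\sigma}$, let $I(\rho,\sigma)\triangleq\int_0^1(B')^2e^B\big/\int_0^1e^B$. As $\sigma\to0$, we have $B=-y^2/(2\sigma)+O(1)$ and $B'=O(1/\sigma)$ on $[-1/2,1/2]$. On $[-1/4,1/4]$, the function $B+y^2/(2\sigma)$ and its derivative are exponentially small in $1/\sigma$. Hence $\sigma I(\rho,\sigma)\to1$. We fix $\sigma$ so small that

$$\big|1/I(\rho,\sigma+z)-z-\sigma\big|\le\sigma/10\qquad(\rho\in\mathcal R,\ 0\le z\le2\theta\sigma).\tag{12}$$

### B. The Multiscale Prior

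**Proposition 1.** *Fix a finite set $\mathcal R\subset(0,\infty]\setminus\{1\}$, a number $L_*\in(0,\infty)$ and $\Omega\ge1$. There are constants $A,C_0,C_1$ with the following property.*

*Let $L_0,\dots,L_K$ be exponents with $L_1,\dots,L_K$ finite, $L_K=L_*$ and $\rho_k\triangleq L_{k-1}/L_k\in\mathcal R$. Let $\nu_1,\dots,\nu_K$ and $K'$ be nonnegative integers such that*

- *(D1) $\sum_{k=1}^K(\nu_k+1)/L_k\le\Omega$;*
- *(D2) $K'/L_k\le\Omega$ whenever $\nu_k>0$;*
- *(D3) $\sum_{k=1}^K\nu_k/L_k$ is still at least $1/\Omega$ after any $K'$ terms are deleted.*

*Then there is $q\in\mathcal Q_A$ such that, whenever $0\le v\le\exp(-C_1\sum_k(\nu_k+1))$, a $C_0$-regular run of KVASP with these exponents satisfies (8), and every survey scheme of order $K'$ satisfies (9).*

The construction uses a finitely supported approximation $\tilde p=\sum_ip_i\delta_{x_i}$ of $p$ and two large integers $n$ and $Q$. They are chosen in this order, independently of $K$, of the exponents and of the $\nu_k$.

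*Gate $k$* is the following list of layers: $n\nu_k$ tests for $\rho_k$, then one barrier with $f^0=f^1=B_{\rho_k,\sigma}$, then $n\nu_k$ tests for $1$. Concatenating gates $1,\dots,K$ gives layers $(f_j^0,f_j^1)$ for $1\le j\le J$. Set $\lambda_j=L_k$ if layer $j$ belongs to gate $k$, and $\lambda_{J+1}=L_K$. For $u\in[0,1]$, define

$$\ell_j\triangleq Q^{j-J-2},\qquad a_j\triangleq\lambda_j\ell_j^2,\qquad f_j^u\triangleq(1-u)f_j^0+uf_j^1,\qquad G_j^u(x)\triangleq\sum_{i\le j}\frac{f_i^u(x/\ell_i)}{\lambda_i}.$$

Let $\chi_0$ be the trapezoid that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$\chi(x)\triangleq\sum_i\chi_0\big(n^2(x-x_i)\big),\qquad \psi(x)\triangleq\sum_i\psi_i\,\chi_0\big(n^2(x-x_i)/2\big).$$

Here $\psi_i=x_i^2/2+L_*^{-1}\log p_i-\text{const}$, with the constant chosen so that $\max_i\psi_i=0$. Both functions vanish outside $\mathcal E\triangleq\bigcup_i[x_i-4n^{-2},x_i+4n^{-2}]$, and these intervals are disjoint for large $n$. With $D\triangleq\kappa n/(2\Omega)$, the postulated prior is given by

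$$\phi(x)\triangleq G_J^{\chi(x)}(x)+D\chi(x)+\psi(x).\tag{13}$$

*Proof of Proposition 1:* Appendix B computes the effect of a survey on (13). Appendix C proves (9), and Appendix D proves (8) and regularity. ∎

### C. Proofs of Theorems 1 and 3

For Theorem 1, take $\nu_k=1$, $K'=K-1$ and $\Omega$ large enough.

For Theorem 3, take $\mathcal R=\{1/2,2,\infty\}$, $L_*=1$, $\Omega=8$ and $L_0=\infty$.

*Part 1.* Let $K=2^i+i$. Let $L_1,\dots,L_{2^i}$ alternate between $2^{i+1}$ and $2^i$, ending with $2^i$, and let the remaining exponents be $2^{i-1},\dots,2,1$. Take $\nu_k=1$ for $k\le2^i$, $\nu_k=0$ otherwise, and $K'=2^{i-1}$. Then (D1)–(D3) hold and $\sum_k(\nu_k+1)\le3\cdot2^i$. Choose the largest $i$ with $3C_12^i\le\log(1/v)$.

*Part 2.* Take $L_k=2^{K-k}$, $\nu_k=\lfloor L_k/K\rfloor$ and $K'=\lfloor K/2\rfloor$. Conditions (D1) and (D2) are immediate. At least $K-\lceil\log_2K\rceil$ of the terms $\nu_k/L_k$ are at least $1/(2K)$, which gives (D3) for large $K$. Moreover, $\sum_k(\nu_k+1)\le2^{K+1}$. Choose the largest $K$ with $C_12^{K+1}\le\log(1/v)$. ∎

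## V. Examples

*Binary signals.* Let $p$ be uniform on $\{\pm1\}$ and $v=0$. Clipping $R_t$ to $[-1,1]$ has error at most $\tau_t^2/2$. Bayes-optimal VAMP therefore has $d_t\le1/2$ and $\mathsf{MSE}^{\mathsf B}_t\le\theta^t/2$.

Take $\alpha=0.6$ and $\beta=\infty$, with the values $K=2$, $L_1=2$, $L_2=4$ and $T=30$ used in the simulations of [1]. Theorem 1 gives a postulated prior for which KVASP reaches an MSE below $10^{-5}$. With the same prior, every tuning of VAMP or VASP stays above $0.39$ at all iterations.

*Sparse signals.* Let $p$ put mass $1-\varrho$ at zero. Soft thresholding at $b\tau_t$ has error at most $\tau_t^2[\varrho(1+b^2)+\mathbb E(|Z|-b)_+^2]$. For large $b$ and then small $\varrho$, this is at most $\alpha\tau_t^2/2$. At $v=0$, Bayes-optimal VAMP then has $\tau_{t+1}^2\le\tau_t^2/2$.

Take $\alpha=\varepsilon$ and $T$ large. For every $K$, Theorem 1 gives a postulated prior with which $K$ steps reach an MSE of at most $2\varepsilon$, while $K-1$ steps leave at least $1-2\varepsilon$. The estimate $\hat{\boldsymbol x}=\boldsymbol 0$ has MSE $1$.

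## VI. Conclusion

No fixed order of survey propagation is adequate for all mismatched priors: one additional step can move the SE from linear estimation to Bayes-optimal VAMP. For regular runs with $q\in\mathcal Q_A$, however, the noise limits the useful order to $\Theta(\log\mathrm{SNR})$, and to $\Theta(\log\log\mathrm{SNR})$ for monotone Parisi parameters. These results concern the error of the algorithm. They do not identify the equilibrium RSB order of the postulated posterior.

## Appendix A: Useful Lemmas

### 1) Removing the Gaussian factor

Let $F_k(h)=g_k(c_kh)+c_kh^2/2$. Completing the square in (2) gives, up to additive constants,

$$F_0(h)=\frac1{L_0}\log\int e^{L_0[\log q(x)-x^2/(2c_0)+hx]}\,dx,\qquad F_k=\mathcal P_{L_k,\;1/c_{k-1}-1/c_k}F_{k-1},$$

with a supremum in the first formula if $L_0=\infty$. Thus every $F_k$ is convex. Also $\eta_k(m)=F_k'(m/c_k)$ and $\hat c_k=\mathbb EF_k''(m_k/c_k)$.

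The functions $F_k$ and the chain $(m_k/c_k)$ do not change if we replace $\log q$ by $\phi$ and add $1$ to every $1/c_k$. Accordingly, put
$$s_k\triangleq c_k/(1+c_k),\qquad \Phi_{-1}=\phi,\qquad \Phi_k\triangleq\mathcal P_{L_k,s_k-s_{k-1}}\Phi_{k-1}.$$
The variables $(1-s_k)m_k$ follow (4) with $(\Phi,s)$ in place of $(g,c)$, and

$$\eta(r)=(1-s_K)r+s_K\Phi_K'\big((1-s_K)r\big).\tag{14}$$

Let $\Gamma_k\triangleq-\mathbb E\Phi_k''$ along this chain, and let $\operatorname{Var}_k$ be the variance under its $k$-th transition. Differentiating (2) twice gives

$$\hat c_k=s_k(1-s_k\Gamma_k),\qquad \Gamma_{k-1}=\Gamma_k+L_k\,\mathbb E\operatorname{Var}_k(\Phi_{k-1}').\tag{15}$$

### 2) Schedules

Since $\mathcal P_{L,\Delta}\mathcal P_{L,\Delta'}=\mathcal P_{L,\Delta+\Delta'}$, a survey is described by its *schedule*, the step function $L(s)=L_k$ on $(s_{k-1},s_k]$. We extend it beyond $s_K$ by its last value. It has at most $K$ jumps, which we call *switches*. Write $\mathcal P_{[s,s']}$ for the composition of the operators (2) over $[s,s']$, and put $V(s)\triangleq\int_0^sdz/L(z)$.

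**Lemma 2.** *Let $\mathcal P=\mathcal P_{[0,s]}$ and $V=V(s)$, and let $f$ be bounded and Lipschitz.*

1. *$\mathcal P$ is monotone and convex, and it commutes with translations and with the addition of constants. Hence it does not increase uniform distances, oscillations or Lipschitz constants.*
2. *$(\mathcal Pf)''\ge-1/s$.*
3. *$0\le\mathcal Pf(m)-\mathbb Ef(m+\sqrt VZ)\le s(\operatorname{Lip}f)^2/2$.*
4. *For each $m$ there is a random variable $X$ such that $\mathcal Pf(m)-\mathcal P\tilde f(m)\le\mathbb E(f-\tilde f)(X)$ for all bounded Lipschitz $\tilde f$, and*
$$\mathbb E|X-m|\le\sqrt V+\int_0^s\operatorname{Lip}(\mathcal P_{[0,z]}f)\,dz.$$

*Proof:* Part 1 holds for each operator (2) and survives composition. Part 2 is the convexity of $F_k$, with $f$ in place of $\log q$. For one operator with finite $L$, part 3 follows from Jensen's inequality and Gaussian concentration. It is immediate for $L=\infty$, and the bounds add under composition.

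For part 4, first take one operator with finite $L$, and let $X$ have density proportional to $e^{Lf(x)}\mathsf N[x|m,V]$. The first inequality is Jensen's. By Doob's transform, $X$ is the endpoint of the diffusion started at $m$ with drift $(\mathcal P_{[0,z]}f)'$ and variance rate $1/L$, as $z$ runs from $s$ down to $0$. This gives the second inequality.

For $L=\infty$, let $X$ be a maximizer in (2). The point $X+(z/s)(m-X)$ maximizes $\mathcal P_{\infty,z}f(x)-(x-m)^2/(2(s-z))$. Hence $|X-m|/s\le\operatorname{Lip}(\mathcal P_{\infty,z}f)$ for every $z\in(0,s)$. For a general schedule, concatenate these paths. Their Brownian parts have total variance $V$. ∎

## Appendix B: Averaging Out the Layers

In Appendices B–D, the constants $C$ and those in $O(\cdot)$ may depend on $p,\alpha,\varepsilon,T,\mathcal R,L_*,\Omega,\sigma$ and $\tilde p$. They do not depend on $n$, $Q$, $K$, the $\nu_k$ or the schedule. We write $\delta\triangleq Q^{-1/4}$ and take $Q$ large in terms of $n$.

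By (D1), $\sum_j1/\lambda_j\le Cn$. Hence $|\phi|\le Cn$, which defines $A$. The ratios $\lambda_j/\lambda_{j+1}$ lie in $[1/C,C]$, so the slopes $1/(\lambda_j\ell_j)$ decrease geometrically in $j$. The dependence of (13) on $x$ through $\chi$ and $\psi$ has Lipschitz constant at most $Cn^3\le1/(\lambda_{J+1}\ell_{J+1})$.

Fix any schedule. For $1\le j\le J+1$, define $\omega_j$ by
$$V(\omega_j)+\omega_j/\lambda_j=\ell_j^2/Q.$$
These times increase with $j$, and $\omega_j\le a_j/Q$. We call $[\omega_j,\omega_{j+1}]$ the *window* of layer $j$. Over this window, $V(s)+s/\lambda_j$ increases by at least $Q\ell_j^2/C$.

The next lemma says that a layer is almost unaffected before its window.

**Lemma 3.** *Let $j\le J+1$, $s\le\omega_j$ and $\mathcal P=\mathcal P_{[0,s]}$. For every $m$, with $u=\chi(m)$,*

$$\mathcal P\phi(m)=\mathcal PG_{j-1}^u(m)+\phi(m)-G_{j-1}^u(m)+O(\delta/\lambda_j).\tag{16}$$

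*If $j\le J$, then for every $u\in[0,1]$,*

$$\mathcal PG_j^u(m)=\mathcal PG_{j-1}^u(m)+\lambda_j^{-1}f_j^u(m/\ell_j)+O(\delta/\lambda_j).\tag{17}$$

*Proof:* Let $G$ be $\phi$ or any of the functions $G_{i'}^u$, and let $1\le i\le J$. The first $i$ layers have period $\ell_i$, so a shift by $\ell_i$ changes $G$ by at most $C\ell_i/(\lambda_{i+1}\ell_{i+1})$. By Lemma 2.1, the same holds for $\mathcal P_{[0,z]}G$. Lemma 2.2 then gives

$$\operatorname{Lip}(\mathcal P_{[0,z]}G)\le\frac C{\lambda_{i+1}\ell_{i+1}}+\frac{\ell_i}{2z}\le\frac C{\sqrt{\lambda_{i+1}z}}\qquad(a_i\le z\le a_{i+1}).$$

The final bound also holds for $i=0$ and $z\le a_1$, because $\operatorname{Lip}G\le C/(\lambda_1\ell_1)$. Its integral up to $a_j/Q$ is at most
$$C\big(\ell_1+\dots+\ell_{j-1}+\ell_j/\sqrt Q\big)\le C\ell_j/\sqrt Q.$$
Also $\sqrt{V(s)}\le\ell_j/\sqrt Q$. So Lemma 2.4 applies to each $G$ with $\mathbb E|X-m|\le C\ell_j/\sqrt Q$.

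Both $\phi-G_{j-1}^{\chi(m)}$ and $G_j^u-G_{j-1}^u$ change by at most $C|x-m|/(\lambda_j\ell_j)$ between $m$ and $x$. Applying Lemma 2.4 in both directions proves (16) and (17). ∎

Define

$$\mu_j(u)\triangleq\mathcal P_{[\omega_j,\omega_{j+1}]}\big[\lambda_j^{-1}f_j^u(\cdot/\ell_j)\big](0),\qquad S(u)\triangleq\sum_{j=1}^J\big(\mu_j(u)-\mu_j(0)\big).$$

Each $\mu_j$ is convex and bounded by $C/\lambda_j$. Hence $|S|\le Cn$ and $S(u)\le uS(1)$. Barriers contribute nothing to $S$.

**Lemma 4.** *Uniformly on $\mathbb R$,*

$$\mathcal P_{[0,\omega_{J+1}]}\phi=\text{const}+U+O(n\delta),\qquad U\triangleq S(\chi)+D\chi+\psi.\tag{18}$$

*If layer $j$ is a test for $\rho$ and the schedule equals $L$ throughout the interior of its window, then*

$$\mu_j(1)-\mu_j(0)=-\lambda_j^{-1}\mathsf{gap}_\rho(L/\lambda_j)+O(\delta/\lambda_j).\tag{19}$$

*Proof:* We first show that window $j$ reduces the oscillation of layer $j$ to $O(\delta/\lambda_j)$. By the scaling identity
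$$\mathcal P_{L,\Delta}[\lambda^{-1}f(\cdot/\ell)](m)=\lambda^{-1}\mathcal P_{L/\lambda,\,\Delta/(\lambda\ell^2)}f(m/\ell),$$
we may assume $\lambda_j=\ell_j=1$. The increments over the window then satisfy $\Delta s+\Delta V\ge Q/C$.

If $\Delta s\ge1/\delta$, periodicity and Lemma 2.2 bound the final oscillation by $\delta/8$. Otherwise, cut the window into $\lceil\delta^{-2}\rceil$ pieces with equal increments of $V$. Each increment is at least $\sqrt Q/C$, and one piece has length at most $\delta$. By Lemma 2.3, this piece acts within $C\delta$ of a Gaussian convolution of variance at least $\sqrt Q/C$. The oscillation after it is therefore $O(\delta)$, and later pieces cannot increase it.

A constant exponent $l$ conserves $\mathcal M_l$, and $\mathcal M_l(f)$ lies between $\min f$ and $\max f$. This proves (19).

Induction on $j$, using (17) at $s=\omega_j$, now gives
$$\mathcal P_{[0,\omega_{j+1}]}G_j^u=\sum_{i\le j}\mu_i(u)+O\Big(\delta\sum_{i\le j}1/\lambda_i\Big).$$
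Equation (16) with $j=J+1$ completes the proof of (18). ∎

## Appendix C: Schemes with Too Few Steps

Consider a schedule with at most $K'$ switches.

*Step 1: there are no peaks.* By (D2), the tests whose windows contain a switch in their interior contribute at most $C$ to $S(1)$ in total. By (19), every other test contributes at most $C\delta/\lambda_j$. Suppose that the schedule is constant across the windows of gate $k$. Then (10) shows that this gate contributes at most $-\kappa n\nu_k/L_k$, up to the same errors. All but $K'$ gates are of this kind, so (D3) gives

$$S(1)\le-\kappa n/\Omega+C+Cn\delta\le-D$$

for large $n$ and $Q$. Consequently $-Cn\mathbf 1_{\mathcal E}\le U\le0$.

*Step 2: the derivative is weakly small.* Let $s\in(0,1)$ be the final time of the survey and $\Phi=\mathcal P_{[0,s]}\phi$. If $s\ge\omega_{J+1}$, then (18) and Lemma 2 give, for some $V'\ge0$,
$$\mathbb EU(m+\sqrt{V'}Z)-Cn\delta\le\Phi(m)-\text{const}\le Cn\delta.$$
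If $s<\omega_{J+1}$, then (16) shows that $\Phi-\mathcal P_{[0,s]}G_J^0$ is $O(\delta)$ outside $\mathcal E$. On $\mathcal E$ it is $O(n)$.

In both cases, $\Phi$ is the sum of three terms: an $\ell_J$-periodic function bounded by $Cn$, a function bounded by $Cn\delta$, and a function of $L^1$ norm at most $C/n$. Integrate by parts once, and once more for the periodic term after subtracting its mean. For smooth integrable $g$, this gives

$$\Big|\int\Phi'g\Big|\le\zeta\big(\|g'\|_1+\|g''\|_1\big),\qquad\zeta\triangleq C(1/n+n\delta).\tag{20}$$

*Step 3: the SE makes no progress.* Put $\xi(r)=\Phi'((1-s)r)$, so that $\eta(r)=(1-s)r+s\xi(r)$ by (14). Let $R=X_0+\tau Z$ with $\tau^2\ge\theta/2$, and define
$$\xi_0\triangleq\mathbb E[X_0\xi(R)],\qquad\xi_1\triangleq\mathbb E[Z\xi(R)]/\tau.$$
We claim that both are $O(\zeta^{1/3})$.

Suppose that $s\le1/2$. The two quantities are the integrals of $\xi$ against $\mathbb E\{X_0\mathsf N[r|X_0,\tau^2]\}$ and $-\partial_r\mathbb E\,\mathsf N[r|X_0,\tau^2]$. The first two derivatives of these functions have bounded $L^1$ norms, so (20) applies after the change of variable $m=(1-s)r$.

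Suppose that $s>1/2$. Then $\Phi'(m)+2m$ is nondecreasing. Apply (20) to smooth probability densities supported on the intervals of length $\zeta^{1/3}$ on either side of $m$. This gives $|\Phi'(m)|\le C\zeta^{1/3}$ and proves the claim.

Now $1-d=s(1-\xi_1)\neq0$, and
$$\frac{\eta(r)-dr}{1-d}=\frac{\xi(r)-\xi_1r}{1-\xi_1}.$$
The correlation of this function of $R$ with $X_0$ is $(\xi_0-\xi_1)/(1-\xi_1)$. Thus $\tau_t^2\ge\theta/2$ implies $e_{t+1}\ge1-C\zeta^{1/3}$. For small $\zeta$, induction gives $\tau_t^2\ge\theta(1-C\zeta^{1/3})\ge\theta/2$ for all $t$.

Finally, project $\eta(R_t)-X_0$ onto the orthonormal pair $(X_0,Z)$:

$$\mathsf{MSE}_t\ge s^2(1-\xi_0)^2+\tau_t^2(1-s+s\xi_1)^2\ge s^2+\theta(1-s)^2-C\zeta^{1/3}.$$

The minimum of $s^2+\theta(1-s)^2$ is $\theta/(1+\theta)=1-\alpha$. Taking $n$ and then $Q$ large proves (9). ∎

## Appendix D: State Evolution of KVASP

Choose $C_0$ so that, along the Bayes-optimal SE at $v=0$, the numbers $\tau_t^2$, $L_*\tau_t^2$ and $1-d_t$ lie in $[2/C_0,C_0/2]$ for $t\le T$. We assume
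$$v\le\alpha\theta\sigma a_1/2.$$
Since $a_1\ge Q^{-2J-2}/\Omega$ and $J\le2n\sum_k(\nu_k+1)$, the hypothesis on $v$ implies this for large $C_1$. Note also that $a_j\le L_*Q^{-2}$ for all $j$, so $v=O(Q^{-2})$.

Let $j(k)$ be the index of the barrier in gate $k$. Call a survey with exponents $L_0,\dots,L_K$ *aligned* if $c_K\in[1/C_0,C_0]$ and

$$z_k\triangleq s_{k-1}/a_{j(k)}\in[\theta\sigma/2,\,2\theta\sigma],\qquad1\le k\le K.\tag{21}$$

All estimates below are uniform over aligned surveys.

*Step 1: the switches fall in barrier windows.* Let $j=j(k)$. By (21),
$$V(s_{k-1})\le\sum_{i<k}s_i/L_i\le C\ell_j^2.$$
Together with (21), this gives $\omega_j<s_{k-1}<\omega_{j+1}$ for large $Q$. Every test is therefore averaged with the exponent at which its gap vanishes. By (19), $S(1)\ge-Cn\delta\ge-1$.

We also have $V(\omega_j)\le C\ell_j^2/Q^2+C\omega_j/\lambda_j$. Hence $\omega_j\ge a_j/(CQ)$.

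*Step 2: the denoiser is nearly a posterior mean.* Put $\omega=\omega_{J+1}$, and define the probability measure
$$\pi(dx)\propto\exp\big(L_*[\mathcal P_{[0,\omega]}\phi(x)-x^2/2]\big)\,dx.$$
For $|x-x_i|\le2n^{-2}$, we have $U(x)=\psi_i+U_0(x-x_i)$, with the same function $U_0$ for all $i$. Moreover, $U_0\ge D-1$ on $[-n^{-2},n^{-2}]$. Outside these neighborhoods, $U\le0$. Since $n^{-2}e^{L_*D}\to\infty$, equation (18) and the choice of $\psi_i$ show that $\pi\to\tilde p$ weakly as $n\to\infty$ with $n\delta\to0$.

The exponent on $[\omega,s_K]$ is $L_*$. Hence $\Phi_K'(m)=(\langle x\rangle-m)/(s_K-\omega)$, where $\langle x\rangle$ is the mean of $\pi$ tilted by

$$\exp\Big(L_*\Big[\frac{xm}{s_K-\omega}-\frac{x^2}2\Big(\frac1{s_K-\omega}-1\Big)\Big]\Big).$$

Let $\eta_{\pi,b}$ denote the posterior mean for prior $\pi$ and Gaussian noise of variance $b$. Since $\omega\to0$, equation (14) gives $\eta-\eta_{\tilde p,\,c_K/L_*}\to0$ locally uniformly.

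We also need a growth bound. If $\pi([-C,C])\ge1/2$, Jensen's inequality gives
$$|\eta_{\pi,b}(r)-r|^2\le-2b\log\int e^{-(x-r)^2/(2b)}\pi(dx)\le(|r|+C)^2+2b\log2.$$
Thus $|\eta(r)|\le C(1+|r|)$, and dominated convergence applies to all the expectations in (6). In particular, $d_t$ and $\Gamma_K$ are bounded when $\tau_t^2\in[1/C_0,C_0]$.

*Step 3: each inner level is governed by its barrier.* Fix $k$ and write $j=j(k)$. The function $\mathcal P_{[0,\omega_j]}G_{j-1}^u$ has period $\ell_j/Q$. By Lemma 2.2 and Step 1, its oscillation is at most $C/(Q\lambda_j)$. Its value at $0$ is $Cn$-Lipschitz in $u$.

Apply (17) at $\omega_j$, and then (11) on $[\omega_j,s_{k-1}]$. Next apply (16), with index $j+1$, at time $s_{k-1}$. Since $\omega_j/a_j\le1/Q$, we obtain

$$\Psi(y)\triangleq\lambda_j\Phi_{k-1}(\ell_jy)=B(y)+\Upsilon(y),\qquad|\Upsilon(y)-\Upsilon(y')|\le C\delta(1+|y-y'|),\tag{22}$$

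where $B=B_{\rho_k,\sigma+z_k}$. We also have $\Psi''\ge-1/z_k$. It follows that $\Psi'$ is bounded. Uniform convergence of semiconvex functions implies convergence of their derivatives almost everywhere, so $\Psi'-B'\to0$ in $L^2$ on unit intervals as $Q\to\infty$. The convergence is uniform because $(\rho_k,z_k)$ ranges over a compact set.

In the variable $y$, the $k$-th transition has density proportional to $e^{\Psi(y)}\mathsf N[y|y_0,V']$ for some $y_0$, where $V'=(s_k-s_{k-1})/a_j\ge\delta^{-2}$. Put $\Lambda=\sqrt{\delta V'}\ge\delta^{-1/2}$. By (22), the probability that $|y-y_0|>\sqrt\delta V'$ is at most
$$Ce^{C\sqrt\delta\Lambda}\,\mathbb E\big[e^{C\sqrt\delta\Lambda|Z|};\,|Z|>\Lambda\big]=o(1).$$
On every unit interval meeting the remaining region, both $\Upsilon$ and the logarithm of the Gaussian factor vary by $o(1)$. The conditional density there is $(1+o(1))e^B/\int_0^1e^B$. Since $\int_0^1B'e^B=0$, we get, uniformly in $y_0$,

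$$a_jL_k\operatorname{Var}_k(\Phi_{k-1}')=\operatorname{Var}(\Psi')=I(\rho_k,\sigma+z_k)+o(1).$$

*Step 4: the update preserves (21).* Recall that $\Gamma_K$ is bounded and $a_{j(k)}/a_{j(k+1)}\le C/Q^2$. Downward induction in (15) gives
$$a_{j(k)}\Gamma_{k-1}=I(\rho_k,\sigma+z_k)+o(1),$$
uniformly in $k$ and $K$. By (15),

$$\frac1{\hat c_{k-1}}-\frac1{c_{k-1}}=1+\frac1{1/\Gamma_{k-1}-s_{k-1}}.$$

By (12), the inverse of this quantity lies between $0.8\,\sigma a_{j(k)}$ and $1.2\,\sigma a_{j(k)}$ for large $Q$. Moreover, $v/\alpha\le\theta\sigma a_{j(k)}/2$. The update (7) therefore produces $z_k\in[0.7\,\theta\sigma,\,1.7\,\theta\sigma]$.

*Step 5: the outer level follows Bayes-optimal VAMP.* Consider (6) at $v=0$ with denoiser $\eta_{\pi,b_t}$ and the update
$$b_{t+1}=\theta b_td_t/(1-d_t),\qquad b_1=\theta.$$
This is the update (7) for $b_t=c_K^t/L_*$. For $\pi=p$, induction gives $b_t=\tau_t^2$, so the recursion is the Bayes-optimal SE. By the growth bound of Step 2, its first $T$ iterations are continuous in $\pi$ at $p$ under weak convergence. Choose $\tilde p$ so close to $p$ that the MSE changes by at most $\varepsilon/3$, and so that $\tau_t^2$, $L_*b_t$ and $1-d_t$ stay inside $(1/C_0,C_0)$.

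Initialize KVASP with $z_k=\theta\sigma$ and $c_K^1=L_*\tau_1^2$, and take $n$ and then $Q$ large. By Steps 2 and 4 and induction on $t\le T$, its surveys stay aligned, and $(c_K^t/L_*,\tau_t^2,d_t,\mathsf{MSE}_t)$ is arbitrarily close to the recursion for $\tilde p$. Since $\mathsf{MSE}_t^{\mathsf B}$ is continuous at $v=0$, this proves (8). Finally, $c_0^t\ge\theta\sigma a_1/2\ge v$, so the run is $C_0$-regular. ∎

## Appendix E: Reducing the Order of a Survey

For bounded Lipschitz $f$, we have $\mathcal P_{L,\Delta}f\to\mathcal P_{\infty,\Delta}f$ uniformly as $L\to\infty$. We may therefore assume that all exponents are finite, so that $V$ is invertible. In this appendix $\delta\in(0,1)$ is a free parameter.

**Lemma 5.** *Suppose that two schedules on $[0,s]$ satisfy $V(s)=\tilde V(s)$ and $e^{-\delta}\le V^{-1}/\tilde V^{-1}\le e^\delta$, where $V^{-1}$ and $\tilde V^{-1}$ are the inverse functions. Then for bounded Lipschitz $f$,*
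$$|\mathcal P_{[0,s]}f-\tilde{\mathcal P}_{[0,s]}f|\le(e^\delta-1)\operatorname{osc}f.$$

*Proof:* By uniform approximation, assume that $f$ is smooth with bounded derivatives. Put $\bar V=V(s)$ and $\gamma(z)=V^{-1}(\bar V-z)$, which decreases from $s$ to $0$. The control formula [15], [16] states that

$$\mathcal P_{[0,s]}f(m)=\max_u\mathbb E\Big[f\Big(m+W_{\bar V}+\int_0^{\bar V}u\,|d\gamma|\Big)-\frac12\int_0^{\bar V}u^2\,|d\gamma|\Big].\tag{23}$$

Here $W$ is a Brownian motion, and $u$ ranges over square-integrable adapted processes. The maximizer is $u_z=(\mathcal P_{[0,\gamma(z)]}f)'$ evaluated along the controlled path, and it is a bounded martingale. These facts follow from Itô's formula and the equation $\partial_V\Phi=(\Phi''+L\Phi'^2)/2$, so they need no ordering of the exponents. Since the maximum is at least $\inf f$, the optimal cost $\frac12\mathbb E\int u^2|d\gamma|$ is at most $\operatorname{osc}f$.

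For a martingale $u$ with deterministic $u_0$, integration by parts gives

$$\int u\,|d\gamma|=su_0+\int\gamma\,du,\qquad\mathbb E\int u^2\,|d\gamma|=su_0^2+\mathbb E\int\gamma\,d\langle u\rangle.$$

For the second schedule, use the control $\tilde u_z=u_0+\int_0^z(\gamma/\tilde\gamma)\,du$. It has the same endpoint in (23), and its cost is at most $e^\delta$ times that of $u$. This proves one inequality, and the other follows by symmetry. ∎

*Proof of Theorem 2:* Regularity gives $v/2\le s_0\le s_K<1$. We leave the schedule unchanged on $[0,s_0]$. To *merge* an interval means to replace the schedule there by the constant exponent with the same increment of $V$.

*Arbitrary exponents.* Cut $[s_0,s_K]$ at the points $s_0e^{i\delta}$ and merge each piece. The functions $V^{-1}$ and $\tilde V^{-1}$ always take values in the same piece. By Lemma 5, $\Phi_K$ changes by at most $2A(e^\delta-1)$. The new survey has at most $\lceil\delta^{-1}\log(2/v)\rceil$ steps.

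*Monotone exponents.* Put $\bar L=\delta^{-2}\log(2/v)$. Divide $[\delta,\bar L]$ into ranges of ratio at most $e^\delta$, and add the two ranges $(0,\delta)$ and $(\bar L,\infty)$. By monotonicity, each range corresponds to one subinterval of $[s_0,s_K]$. We merge each subinterval, which leaves $O_\delta(\log\log(1/v))$ steps.

Merging all the middle ranges at once changes $V^{-1}$ by a factor of at most $e^\delta$. By Lemma 5, this costs at most $2A(e^\delta-1)$. For each of the two remaining intervals, let $f$ be the input function, so that $\operatorname{osc}f\le2A$. Let $\mathcal P$ be the operator of the interval, $\Delta$ its length, and $V'$ its increment of $V$.

If all exponents on the interval are at most $\delta$, the inequalities of Jensen and Hoeffding give
$$\mathbb Ef(m+\sqrt{V'}Z)\le\mathcal Pf(m)\le\delta^{-1}\log\mathbb Ee^{\delta f(m+\sqrt{V'}Z)}\le\mathbb Ef(m+\sqrt{V'}Z)+\delta A^2/2.$$

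If all exponents are at least $\bar L$, write the interval as $[s',s'+\Delta]$. We claim that
$$-\delta^2/2\le\mathcal Pf-\mathcal P_{\infty,\Delta}f\le2\sqrt A\,\delta.$$
For the lower bound, note that $f''\ge-1/s'$. So $f$ lies above a parabola of second derivative $-1/s'$ that touches it at a maximizer in (2). On this parabola, $\mathcal P$ equals $\mathcal P_{\infty,\Delta}$ minus the constant $\int_{s'}^{s'+\Delta}dz/(2zL(z))\le\delta^2/2$.

For the upper bound, (23) and the Cauchy–Schwarz inequality give $\mathcal Pf(m)\le\mathbb E\,\mathcal P_{\infty,\Delta}f(m+\sqrt{V'}Z)$. By Lemma 2.2, $\operatorname{Lip}(\mathcal P_{\infty,\Delta}f)\le2\sqrt{A/\Delta}$. Since $V'\le\Delta/\bar L$, the claim follows.

These bounds hold both before and after merging. The total change of $\Phi_K$ is therefore $O_A(\delta)$.

*From $\Phi_K$ to the MSE.* Both reductions preserve $s_K$, which lies in $[1/(1+C_0),\,C_0/(1+C_0)]$. The old and the new $\Phi_K$ belong to the set
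$$\{\Phi:\ |\Phi|\le A,\ \Phi''\ge-(1+C_0)\}.$$
This set is compact under locally uniform convergence. On it the derivatives are uniformly bounded, and they converge at every point where the limit is differentiable. By (14) and dominated convergence, $(d_t,\mathsf{MSE}_t)$ is continuous in $(\Phi_K,s_K,\tau_t)$, and so is $e_{t+1}$ wherever $d_t\ne1$.

These maps are uniformly continuous on the compact region where $\tau_t^2\in[1/(2C_0),2C_0]$ and, for $e_{t+1}$, also $1-d_t\ge1/(2C_0)$. Induction over the $T$ iterations now shows that a value of $\delta$ depending only on $A,C_0,T,\varepsilon,p$ and $\alpha$ keeps the MSE within $\varepsilon$. ∎
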